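# Towards the Limit of Asynchronous Reinforcement Learning: Optimal Parallel Time and Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) systems such as A3C save time by running many workers that share what they learn without waiting for one another. We determine how much time can be saved when the workers have to explore. Each of $N$ workers follows its own trajectory in an unknown discounted Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. It sees the other workers' transitions $\Delta\le H$ steps late. No mixing, coverage or generative model is assumed. We give an algorithm that finds an $\epsilon$-optimal policy after
$$\widetilde O\Big(H\Delta+\frac{SAH}{N\epsilon^2}+\frac{S^2AH^5}{N\epsilon}\Big)$$
steps per worker, and we prove that the first two terms are necessary when $S\ge H$. Thus polynomially many workers with constant delay can solve any tabular MDP in the time of polylogarithmically many episodes. Algorithms whose workers restart together, or read shared information only between episodes, need $\widetilde\Omega(H^2)$ steps. Asynchrony therefore gains a factor of nearly $H$, even when all workers are equally fast.

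## 1 Introduction

Large RL systems collect experience with many workers at once. In the asynchronous advantage actor-critic method, A3C (Mnih et al., 2016), the workers are at different points of their episodes, and each refreshes its policy from shared memory in mid-episode. Shen et al. (2020) proved linear speedup for A3C under i.i.d. sampling and asked for algorithms with better speedup. They assume that every policy induces an ergodic chain, and they credit asynchrony with removing the wait for slow workers.

Exploration poses a different obstacle. A distant state can be found only after the way to it has been learned, and more workers do not remove this dependence. We study three questions. **Q1)** How quickly can $N$ workers learn when they must explore? **Q2)** For how many workers, and how much delay, is the speedup linear? **Q3)** Does asynchrony help when there are no slow workers?

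Let $\mathrm{Time}(N)$ be the least number of steps per worker in which $N$ workers can find an $\epsilon$-optimal policy in every MDP of a given size. We measure
$$\mathrm{Speedup}(N)=\frac{\mathrm{Time}(1)}{\mathrm{Time}(N)}.\tag{1}$$

### 1.1 Related works

**Actor-critic and parallel RL with coverage.** Actor-critic methods now attain $\widetilde O(\epsilon^{-2})$ sample complexity (Kumar et al., 2026; Hamza and Chen, 2026). Federated Q-learning attains linear speedup (Woo et al., 2023), even at the minimax rate (Salgia and Chi, 2024). These results rely on a generative model or on a sampling process that covers the state space.

**Exploration in batches.** The closest results count batches of complete episodes. In tabular MDPs of horizon $H$, $\widetilde O(H)$ batches suffice and $\widetilde\Omega(H)$ are necessary (Qiao et al., 2022; Zhang et al., 2022). Huang et al. (2022) prove analogous bounds for linear MDPs. A batch lasts $H$ steps, so these methods take $\widetilde\Theta(H^2)$ steps with polynomially many workers. Federated regret minimization also communicates between episodes (Zhang et al., 2025).

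**Concurrent RL.** Sharing data within episodes has been studied by Guo and Brunskill (2015), Pazis and Parr (2016), and Dimakopoulou and Van Roy (2018). Bharthulwar et al. (2025) report empirical gains from staggered resets. To our knowledge, no earlier algorithm learns general MDPs in nearly $H$ steps with polynomially many workers.

**Collective graph exploration.** Dereniowski et al. (2015) explore a deterministic graph in time linear in its depth with polynomially many agents. They release agents in waves and split each wave according to the leaves of a spanning tree. Ortolf and Schindelhauer (2014) recurse over scales of depth. We borrow both ideas. Their analyses use disjoint subtrees, which a stochastic MDP does not provide.

### 1.2 This work

**Our contributions.**

**c1)** We give an algorithm, Relay, that explores any tabular MDP in $\widetilde O(H\Delta)$ steps with polynomially many workers. Its workers never pause or copy a simulator state.

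**c2)** We determine the optimal speedup up to logarithms. For small $\epsilon$ and $S\ge H$, it is $\min\{N,\,SA/(\Delta\epsilon^2)\}$.

**c3)** We show that both features of A3C mentioned above are needed. Without either one, the speedup stops at $SA/(H\epsilon^2)$.

**Technical challenges.**

*Discoveries change early decisions.* What is learned at depth $h$ can change the best action at depth one. Workers that take the new action need $h$ steps to return to depth $h$. Paying this at every depth costs $H^2$ steps, even if a new wave starts at every step.

*Reserves compound.* We avoid the wait by keeping spare workers flowing through $\log H$ intermediate depths. Spreading them evenly over the states at each depth could require $S^{\log H}$ workers. Instead, we enlarge a flow only after it has been used up profitably. This costs a constant factor over all scales. Each flow grows substantially only polylogarithmically many times, which bounds the total wait along every trajectory.

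The final estimation stage uses known tools: an occupancy design as in Zhang et al. (2022) and Li et al. (2024), the leave-one-out argument of Agarwal et al. (2020), and the total variance argument of Azar et al. (2013). The combination lock in our lower bound is adapted from the batch lower bounds above.

## 2 Preliminaries

### 2.1 Markov decision process

The MDP has state set $\mathcal S$ of size $S$, action set $\mathcal A$ of size $A$, an unknown kernel $P$, a known reward $r(s,a)\in[0,1]$, a discount $\gamma\in[1/2,1)$ and a start state $s_0$. A random start can be modeled by one extra state. Values are normalized:
$$V_\pi(s)=(1-\gamma)\,\mathbb E\Big[\sum_{h\ge0}\gamma^h r(s_h,a_h)\,\Big|\,\text{start at }s\Big],\qquad J(\pi)=V_\pi(s_0).$$
A policy is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$, where $J^*=\max_\pi J(\pi)$.

We write $x=(s,a)$ for a pair, $x_h=(s_h,a_h)$, and $P_xF=\sum_{s'}P(s'|x)F(s')$. A *sub-kernel* $Q$ has nonnegative rows with sums at most one. Its missing mass kills the trajectory. For a function of $x_0,\dots,x_h$, we write $\mathbb E_Q^\pi$ for its expectation from $s_0$ under $\pi$ and $Q$. Trajectories killed before reaching $s_h$ contribute zero.

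### 2.2 Parallel interaction

Time proceeds in ticks $t=1,2,\dots$. In each tick, every worker may first reset to $s_0$. It then takes one action and observes an independent transition.

**Assumption 1 (Delay).** At tick $t$, a worker knows its own history and the histories of all workers through tick $t-\Delta$, where $\Delta$ is an integer with $1\le\Delta\le H$.

There are $N$ transitions per tick, so the delay bound $K_0$ of Shen et al. (2020) corresponds to $\Theta(N\Delta)$. Their regime $K_0=\Theta(N)$ is $\Delta=O(1)$.

After a fixed number of ticks, the algorithm outputs a stationary policy based on all the data. Computation is not charged in ticks. An algorithm is *lockstep* if all workers reset at the same ticks. It is *episode-wise* if a worker reads the others' data only when it resets.

The notation $\widetilde O$ hides powers of $\log(SAH/(\epsilon\delta))$.

## 3 Relay Implementation

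Relay has an exploration stage of $T$ ticks and an estimation stage. Fix $\epsilon,\delta\in(0,1)$. Put $\iota=c\log(SAH/(\epsilon\delta))$ for a sufficiently large absolute constant $c$. The episode length $L=2^m$ is the least power of two with $L\ge H\log(8/\epsilon)$. Set
$$q=1+\frac1m,\qquad v_0=\frac{\epsilon}{400(m+1)L},\qquad \mathcal G=\{v_0q^j:j=0,1,\dots\}\cap(0,1],$$
$$\Lambda=16SL\iota,\qquad Z=SA\Lambda\Big(1+\log\frac{\Lambda}{v_0}\Big),\qquad B=\lceil 5Z/v_0\rceil,\qquad M=\lceil16m^2\iota\rceil,$$
$$T=\big\lceil L\,(m|\mathcal G|\log_qB+2\Delta\log_2B)\big\rceil,\qquad N_0=LMB.$$
Thus $T=\widetilde O(H\Delta)$ and $N_0=\widetilde O(S^2AH^3/\epsilon)$.

**Layers.** A worker is in layer $h$ if it has taken $h$ steps since its reset. For $1\le h<L$, let $\ell(h)$ be the largest power of two dividing $h$. The *parent* of $h$ is $p(h)=h-\ell(h)$, as in the tree of Fenwick (1994). Let $|h|\le m$ be the number of ones in the binary expansion of $h$. Then $|p(h)|=|h|-1$.

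**Depots.** A *depot* is a triple $u=(h,s,v)$ with $1\le h<L$, $s\in\mathcal S$ and $v\in\mathcal G$. There is also a root depot $o=(0,s_0,v_0)$. The number $v$ is the depot's *grade*. It is the least value for which the depot will send out workers.

Each depot has a growing list of outgoing routes, of length $\mathrm{out}_u$. Each nonroot depot has a planned inflow $\mathrm{in}_u$. Each pair $x$ has a counter $n_x$. All start at zero. The argument $(t)$ denotes the value after planning in tick $t$, and values at $t\le0$ are zero. The *capacities* are
$$\mathrm{cap}_o(t)=B,\qquad \mathrm{cap}_u(t)=\mathrm{in}_u(t-\ell(h)).$$
The lag $\ell(h)$ is the travel time from the parent layer.

**Prices.** A nonroot depot is *hungry* if $\mathrm{in}_u\le q(\mathrm{out}_u+1)$. Define
$$f(h,s)=\max\{v:(h,s,v)\text{ is hungry}\},\qquad f(x)=\min\Big\{1,\frac{\Lambda}{n_x+1}\Big\},$$
with $\max\emptyset=0$.

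**Lower model.** At tick $t$, take the first $n=n_x(t-\Delta)$ recorded transitions from $x$. If $k$ of them lead to $s'$, set
$$\underline P_t(s'|x)=\frac{(k-2L\iota)^+}{(1+\frac1{2L})\,n}.\tag{2}$$
Set the row to zero if $n=0$ or fewer than $n$ records are visible.

**Routes.** There are two kinds of route from layer $h$ and state $s$.

- A *probe* specifies an action $a$. Its value is $f(x)$ for $x=(s,a)$.
- A *transfer* specifies a layer $h'$ with $p(h')=h$ and a deterministic Markov policy for layers $h,\dots,h'-1$. Let $d(s')$ be the probability, under $\underline P_t$, that it leads from $s$ to $s'$ in layer $h'$. Its value is $\sum_{s'}d(s')f(h',s')$.

> **Algorithm 1. Relay: the planner at tick $t$.**
>
> While some depot $u=(h,s,v)$ has $\mathrm{out}_u+1\le\mathrm{cap}_u(t)$ and some route from $(h,s)$ has current value at least $v$:
> 1. Append the route to the list of $u$, and increase $\mathrm{out}_u$ by one.
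> 2. If it is a probe of $x$, increase $n_x$ by one.
> 3. If it is a transfer, then for each $s'$ with $f(h',s')>0$, store $u'=(h',s',f(h',s'))$ as its destination for $s'$ and add $d(s')$ to $\mathrm{in}_{u'}$.

Routes may be repeated and are never changed or removed. Capacities are fixed during a tick, so the loop terminates. Ties are broken by a fixed rule, so all workers can compute the same lists from the data visible to everyone.

> **Algorithm 2. Relay: each worker's view at tick $t\le T$.**
>
> Form $L$ groups of $MB$ workers.
> 1. If the worker is in group $t \bmod L$, it resets and is at the root depot.
> 2. A worker at depot $u$ picks each listed route with probability $1/\mathrm{cap}_u(t)$. With the remaining probability it drops out.
> 3. On a probe, it takes the action, records the transition and drops out.
> 4. On a transfer, it follows the stored policy to layer $h'$. It is then at the stored destination for its state, or drops out if there is none.
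>
> A worker that has dropped out, or has not yet started, acts arbitrarily until its next reset.

**Batch mode.** Algorithm 2 needs $N_0$ workers. If $N<N_0$, use $\Delta=1$ in (2) and in the definition of $T$, and replace each tick by a round. In round $t$, the workers run $MB$ independent episodes, using the lists and capacities of round $t$ in every layer. They then wait until the records are visible. Batch mode works for every $N$ and is both lockstep and episode-wise.

**Estimation stage.** Put
$$K=\big\lceil2^{18}SA\iota\,(\epsilon^{-2}+L\epsilon^{-1})\big\rceil,\qquad \nu=8L\iota/K.$$
For a deterministic Markov policy $\pi$, let $\omega^\pi(x)=\sum_{h<L}\mathbb E^\pi_{\underline P_T}\mathbf 1\{x_h=x\}$. Choose a mixture of such policies whose averaged occupancy $\bar\omega$ satisfies
$$\max_\pi\sum_x\frac{\omega^\pi(x)}{\bar\omega(x)+\nu}\le2SA.\tag{3}$$
By first-order optimality, the mixture maximizing $\sum_x\log(\bar\omega(x)+\nu)$ satisfies (3) with right side $SA$. The Frank–Wolfe method finds one satisfying (3) in polynomial time.

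Run $K$ independent episodes of length $L$ from this mixture. Call $x$ *heavy* if $\bar\omega(x)\ge\nu$, and *light* otherwise. For heavy $x$, let $\widehat P_x$ be the empirical law of the first $k_x=\lceil K\bar\omega(x)/2\rceil$ transitions from $x$ in this stage. If $x$ is light or has too few transitions, use a self-loop. Output an optimal deterministic stationary policy $\widehat\pi$ of $\widehat P$.

## 4 Convergence Analysis of Relay

### 4.1 Exploration and parallel time

The first theorem says that the lower model captures almost all trajectories of every policy, up to a constant factor in probability.

**Theorem 1 (Exploration).** Suppose Assumption 1 holds. In either mode, with probability at least $1-\delta/2$, there is a sub-kernel $\widetilde P\le P$ with the following properties.

1. Entrywise, $(1-1/L)\widetilde P\le\underline P_T\le P$.
2. Under $\widetilde P$, every deterministic Markov policy is killed within $L$ transitions with probability at most $\epsilon/8$.

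**Theorem 2 (Parallel time).** Suppose Assumption 1 holds. For every MDP, Relay outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. If $N\ge N_0$, its number of ticks is
$$\widetilde O\Big(H\Delta+\frac{SAH}{N\epsilon^2}\Big).\tag{4}$$
In batch mode, its number of ticks is
$$\widetilde O\Big(H^2+\frac{SAH}{N\epsilon^2}+\frac{S^2AH^4}{N\epsilon}\Big).\tag{5}$$
Hence, for every $N$, it is at most (4) plus $\widetilde O(S^2AH^5/(N\epsilon))$.

### 4.2 Lower bounds and optimal speedup

**Theorem 3 (Lower bounds).** Let $S\ge H\ge4$, $A\ge2$ and $\epsilon\le1/180$. Suppose an algorithm finds an $\epsilon$-optimal policy with probability at least $3/4$ in every MDP with these parameters. Under Assumption 1, its number of ticks is
$$\Omega\Big(H+\frac{H\Delta}{\log(2N)}+\frac{SAH}{N\epsilon^2}\Big).$$
If it is lockstep or episode-wise, its number of ticks is also $\Omega(H^2/\log(2N))$, even for $\Delta=1$.

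When $\epsilon\le1/(SH^4)$, the terms proportional to $1/\epsilon$ in Theorem 2 are dominated. The bounds then match.

**Corollary 1 (Linear speedup and its limit).** Let $S\ge H\ge4$, $A\ge2$, $\epsilon\le1/(SH^4)$ and $\delta=1/4$. For every $N$, up to logarithmic factors in $S,A,H,N$ and $1/\epsilon$,
$$\mathrm{Time}(N)\asymp H\Delta+\frac{SAH}{N\epsilon^2},\qquad \mathrm{Speedup}(N)\asymp\min\Big\{N,\frac{SA}{\Delta\epsilon^2}\Big\}.$$
For lockstep algorithms, and for episode-wise algorithms, the same formulas hold with $H$ in place of $\Delta$.

**Remark 1 (Comparison with batch lower bounds).** For constant delay and enough workers, each worker of Relay runs only polylogarithmically many episodes. This is consistent with the need for $\widetilde\Omega(H)$ batches. Relay also adapts about $H$ times, but it does so while the episodes are running.

**Remark 2 (Constant accuracy).** The separation does not need small $\epsilon$. At $\epsilon=1/180$, $\Delta=1$ and $N=N_0$, Relay takes $\widetilde O(H)$ ticks. Every lockstep or episode-wise algorithm takes $\widetilde\Omega(H^2)$ when $S\ge H$.

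## 5 Conclusions

Polynomially many workers can explore a tabular MDP in nearly the time of one episode. This requires staggered episodes and updates within episodes. At small $\epsilon$, the resulting speedup is optimal for every number of workers and every delay up to $H$.

Relay is a model-based tabular method, so the upper bound is not a guarantee for A3C itself. Its computation is polynomial but is not counted in ticks. We have also not shown that the term proportional to $1/\epsilon$ is necessary. Removing that term and allowing function approximation remain open.

# Supplementary Material

## A Preliminary Lemmas

### A.1 Concentration

We use the following standard forms of the Chernoff and Bernstein inequalities.

**Lemma 1.** Let $W$ be a sum of $k$ independent $[0,1]$-valued variables, let $\mu=\mathbb EW$, and let $\theta\in(0,1]$.

(a) With probability at least $1-2e^{-\iota}$, $|W-\mu|\le\theta\mu+\iota/\theta$.

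(b) If $\mu\ge\mu_0\ge0$, then $\mathbb P(W<(1-\theta)\mu_0)\le e^{-\theta^2\mu_0/2}$.

(c) If the variables are identically distributed with variance $\sigma^2$, then with probability at least $1-2e^{-\iota}$, $|W-\mu|/k\le\sqrt{2\sigma^2\iota/k}+\iota/k$.

Every union bound below covers at most a fixed polynomial in $SAH\iota/\epsilon$ events. For $c$ large enough, each has total failure probability at most $\delta/4$.

### A.2 The lower model

Order the records by tick and then by worker. Whether a transition is recorded is decided before its outcome is drawn. We may therefore generate the records of each pair $x$ from an infinite i.i.d. sequence with law $P(\cdot|x)$, independently across pairs. The estimation stage uses new sequences in the same way.

For the analysis, define
$$\widetilde P_t(s'|x)=\Big(P(s'|x)-\frac{16L\iota}{n_x(t-\Delta)+1}\Big)^+.$$
This sub-kernel is nondecreasing in $t$. Its missing mass satisfies
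$$b_t(x):=1-\sum_{s'}\widetilde P_t(s'|x)\le\min\Big\{1,\frac{\Lambda}{n_x(t-\Delta)+1}\Big\}.\tag{6}$$
Throughout the analysis of exploration in batch mode, read "round" for "tick" and take $\Delta=1$.

**Lemma 2.** With probability at least $1-\delta/4$, for all $t$ we have $\underline P_t\le P$. On the same event, $\underline P_t(\cdot|x)\ge(1-1/L)\widetilde P_t(\cdot|x)$ whenever at least $n_x(t-\Delta)$ records of $x$ are visible.

*Proof.* A probe of $x$ is added only if $\Lambda/(n_x+1)\ge v_0$. Hence always
$$n_x\le\Lambda/v_0\le B-1.\tag{7}$$
Apply Lemma 1(a) with $\theta=1/(2L)$ to every $x$, $s'$ and $1\le n\le B$. With $p=P(s'|x)$, it gives $|k-np|\le\theta np+2L\iota$. Substituting in (2),
$$p\ \ge\ \underline P_t(s'|x)\ \ge\ \frac{1-\theta}{1+\theta}\Big(p-\frac{4L\iota}{(1-\theta)n}\Big)^+\ \ge\ \Big(1-\frac1L\Big)\Big(p-\frac{16L\iota}{n+1}\Big)^+.$$
For $n=0$, both sub-kernels have a zero row. ∎

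## B Proof of Main Theorems

### B.1 Proof of Theorem 1

A nonroot depot $u$ in layer $h$ *surges* at tick $t$ if
$$\mathrm{in}_u(t)>q\max\{1,\mathrm{in}_u(t-\ell(h))\}.$$
Call $(h,s)$ *calm* at $t$ if none of its depots surges. The root location $(0,s_0)$ is always calm. Call a pair $x$ *calm* at $t$ if
$$n_x(t)+1\le2\,(n_x(t-\Delta)+1).$$
A path $x_0,\dots,x_{L-1}$ is *calm* at $t$ if all its locations $(h,s_h)$ and all its pairs $x_h$ are.

Let $f_t$ be the prices after planning in tick $t$. Let $g_t(h,s)\in[0,1]$ be the largest value, at those prices, of any possible route from $(h,s)$.

Work on the events of Lemma 2 and Lemma 6 (Section C.1), which together have probability at least $1-\delta/2$. Every probe listed in tick $t-\Delta$ is executed in that tick, so enough records are visible at tick $t$. Thus
$$(1-1/L)\widetilde P_t\le\underline P_t\le P\qquad(t\le T).\tag{8}$$
Take $\widetilde P=\widetilde P_T$. This proves the first claim.

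For the second claim, fix the realized run and a deterministic Markov policy $\pi$. Draw an independent test trajectory under $\pi$ and $P$, together with independent uniform variables $U_0,\dots,U_{L-1}$ on $[0,1]$. For each $t$, kill the trajectory at the first $h<L$ with
$$U_h>\widetilde P_t(s_{h+1}|x_h)/P(s_{h+1}|x_h).$$
This realizes the sub-kernel $\widetilde P_t$. Let $D_t$ be the event that the trajectory is killed, and let $C_t$ be the event that the full path is calm at $t$. Since $\widetilde P_t$ is nondecreasing, $D_T\subseteq D_t$ for all $t\le T$.

**Step 1: a calm path is rarely killed.** Fix $t$ and a layer $k<L$. Let $0=h_0<h_1<\dots<h_j=k$ be its chain of ancestors, so $h_{i-1}=p(h_i)$ and $j\le m$. Let $\chi_i$ indicate that the locations in layers $h_0,\dots,h_i$ are all calm at $t$. Put
$$\Phi_i=\mathbb E^\pi_{\underline P_t}\big[\chi_i\,g_t(h_i,s_{h_i})\big].$$
Lemma 5 gives $\Phi_0<v_0$, and it gives $g_t\le qf_t+v_0$ at calm nonroot locations. The restriction of $\pi$ to layers $h_{i-1},\dots,h_i-1$ is a possible transfer. Therefore
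$$\Phi_i\le q\,\mathbb E^\pi_{\underline P_t}\big[\chi_{i-1}f_t(h_i,s_{h_i})\big]+v_0\le q\Phi_{i-1}+v_0.$$
Since $q^m\le e$, we get $\Phi_j\le e(m+1)v_0$.

If $x_k$ is calm, then (6) gives $b_t(x_k)\le2f_t(x_k)\le2g_t(k,s_k)$. By (8) and $(1-1/L)^L\ge1/4$, the weight of a path under $\widetilde P_t$ is at most four times its weight under $\underline P_t$. So the probability that $C_t$ holds and the kill occurs at step $k$ is at most
$$\mathbb E^\pi_{\widetilde P_t}\big[\chi_j\mathbf 1\{x_k\text{ calm}\}\,b_t(x_k)\big]\le8\Phi_j\le22(m+1)v_0.$$
Summing over $k$,
$$\mathbb P(D_t\cap C_t)\le22(m+1)Lv_0.$$

**Step 2: average over time.** By Lemma 4, every path is calm in at least $T/2$ of the ticks. Hence
$$\frac T2\,\mathbb P(D_T)\le\sum_{t=1}^T\mathbb P(D_T\cap C_t)\le\sum_{t=1}^T\mathbb P(D_t\cap C_t)\le22T(m+1)Lv_0.$$
Thus $\mathbb P(D_T)\le44\epsilon/400\le\epsilon/8$. No further event of the run was used, so the bound holds for all $\pi$ simultaneously. ∎

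### B.2 Proof of Theorem 2

**Accuracy.** Let $\widehat V\in[0,1]^{\mathcal S}$ be the optimal value function of $\widehat P$. Put
$$\xi(x)=|(\widehat P_x-P_x)\widehat V|\le1,\qquad\sigma^2(x)=P_x\widehat V^2-(P_x\widehat V)^2.$$
Work on the events of Theorem 1 and Lemma 7 (Section C.2), which together have probability at least $1-\delta$. Fix a deterministic stationary policy $\pi$ and define
$$w(x)=\sum_{h<L}\gamma^h\,\mathbb E^\pi_{\widetilde P}\mathbf 1\{x_h=x\},\qquad\mathcal E=\sum_xw(x)\xi(x).$$

For every $F:\mathcal S\to[-1,1]$,
$$\Big|\sum_{x=(s,a)}w(x)\big(F(s)-\gamma P_xF\big)-F(s_0)\Big|\le\frac\epsilon4.\tag{9}$$
Indeed, with $\widetilde P$ in place of $P$, the sum telescopes to $F(s_0)$ up to an error of at most $\gamma^L\le\epsilon/8$. Changing $\widetilde P$ to $P$ costs at most $\sum_xw(x)b_T(x)$. This is at most the killing probability, hence at most $\epsilon/8$.

Next we bound the total variance. For $x=(s,a)$,
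$$\gamma^2\sigma^2(x)\le\gamma P_x\widehat V^2-\widehat V(s)^2+2\big(\widehat V(s)-\gamma P_x\widehat V\big)^+.$$
Rewards are nonnegative, so $\widehat V(s)\ge\gamma\widehat P_x\widehat V$. The positive part is therefore at most $\widehat V(s)-\gamma P_x\widehat V+\xi(x)$. Apply (9) to $\widehat V^2$ and to $\widehat V$, and use $\gamma\ge1/2$:
$$\sum_xw(x)\sigma^2(x)\le4\Big(\frac\epsilon4+2\Big(1+\frac\epsilon4\Big)+2\mathcal E\Big)\le12+8\mathcal E.$$

Let $y=SA\iota/K$. Theorem 1 gives $w\le4\omega^\pi$. Heavy pairs have $k_x\ge K(\bar\omega(x)+\nu)/4$, and light pairs have $\bar\omega(x)+\nu<2\nu$. So (3) gives
$$\sum_{x\text{ heavy}}\frac{\iota\,w(x)}{k_x}\le32y,\qquad\sum_{x\text{ light}}w(x)\le16SA\nu=128Ly.$$
By Lemma 7 and Cauchy–Schwarz,
$$\mathcal E\le\sqrt{64y(12+8\mathcal E)}+160y+128Ly\le28\sqrt y+\frac{\mathcal E}2+544Ly.$$
Since $y\le2^{-18}\min\{\epsilon^2,\epsilon/L\}$, we obtain $\mathcal E\le\epsilon/8$.

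Now apply (9) twice. First take an optimal policy $\pi^*$ and $F=V_{\pi^*}-\widehat V$. Then take $\widehat\pi$ and $F=\widehat V-V_{\widehat\pi}$. In both cases, the Bellman equations give $F(s)-\gamma P_xF\le\xi(x)$ at the policy's own actions. Hence $F(s_0)\le3\epsilon/8$ in both cases. Adding the two bounds gives $J^*-J(\widehat\pi)\le3\epsilon/4$.

**Time.** The estimation stage takes
$$L\lceil K/N\rceil=\widetilde O\Big(H+\frac{SAH}{N\epsilon^2}+\frac{SAH^2}{N\epsilon}\Big)$$
ticks. If $N\ge N_0$, the last term is $\widetilde O(1)$ and exploration takes $T=\widetilde O(H\Delta)$ ticks. This proves (4).

Batch mode has $\widetilde O(H)$ rounds, each of at most $L\lceil MB/N\rceil+\Delta$ ticks. Since $MB=\widetilde O(S^2AH^2/\epsilon)$ and $\Delta\le H$, this proves (5). Finally, if $N<N_0$, then $H^2\le H^2N_0/N=\widetilde O(S^2AH^5/(N\epsilon))$. ∎

### B.3 Proof of Theorem 3

Let $\tau$ be the number of ticks.

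**The sequential terms.** Put $k=\lfloor H/4\rfloor\ge H/8$. Use chain states $0,\dots,2k$, with start state $0$, and an absorbing trap. Any other states are unreachable. Draw secret actions $a^*_0,\dots,a^*_{2k-1}$ independently and uniformly. At state $i<2k$, action $a_i^*$ leads to $i+1$, and all other actions lead to the trap. State $2k$ is absorbing with reward one. All other rewards are zero. Then $J^*=\gamma^{2k}\ge1/2$.

Let $Y$ be the larger of $k$ and the number of states in $\{0,\dots,2k-1\}$ at which some worker has acted. Given the history, the secrets with index at least $Y$ are still independent and uniform.

An $\epsilon$-optimal policy must give $a^*_{2k-1}$ probability greater than $1/2$ at state $2k-1$. If $Y<2k$ at the end, this has conditional probability at most $1/2$. So the algorithm must reach $Y=2k$ with probability at least $1/2$. In particular, $\tau\ge2k$, and the expected total increase of $Y$ is at least $k/2$.

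Divide time into windows of $\min\{\Delta,k\}$ ticks, or of $k$ ticks for an episode-wise algorithm. Condition on the history before a window. A worker that resets in the window cannot afterwards act at a state $i\ge k$ of the chain in that window. Each worker thus has at most one attempt at the unknown secrets. During this attempt it sees no transition made by another worker in the window. It therefore passes $j$ new secrets with probability at most $2^{-j}$. The expected increase of $Y$ in the window is at most
$$1+\sum_{j\ge1}\min\{1,N2^{-j}\}\le\log_2N+3.\tag{10}$$
So there are at least $k/(2\log_2N+6)$ windows. Since $\tau\ge2k$, their number is at most $2\tau$ divided by the window length. This gives $\tau=\Omega(H\Delta/\log(2N))$ in general, and $\tau=\Omega(H^2/\log(2N))$ for episode-wise algorithms.

For a lockstep algorithm, let a window be the part of a common episode after its first $k$ ticks. There are at most $\tau/k$ windows, and $Y$ increases only within them. All workers outside the trap occupy the same state. They act at a new state before any outcome there is seen. The expected number that pass $j$ new secrets is therefore at most $N2^{-j}$, and (10) holds again. This gives $\tau=\Omega(H^2/\log(2N))$.

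**The statistical term.** Let the start state lead to a uniformly random state $i\in\{1,\dots,S-2\}$. At $i$, every action gives reward one. A secret action $a_i^*$ stays at $i$ with probability $\gamma+\alpha$, where $\alpha=90\epsilon/H\le1/(2H)$. Other actions stay with probability $\gamma$. The remaining probability goes to an absorbing state. All other rewards are zero. Draw the secrets independently and uniformly.

With stay probability $p\ge\gamma$, the value at $i$ is $(1-\gamma)/(1-\gamma p)$. Its derivative in $p$ is at least $\gamma H/(1+\gamma)^2\ge2H/9$. Hence
$$J^*-J(\widehat\pi)\ge10\epsilon\,(1-R),\qquad R=\frac1{S-2}\sum_i\widehat\pi(a_i^*|i).$$
A successful algorithm therefore has $\mathbb ER\ge\frac34\cdot\frac9{10}=0.675$.

Let $n_i$ count the transitions from state $i$, and put $\bar n=16N\tau/(S-2)$. At most a fraction $1/16$ of these states have $n_i>\bar n$. Fix $i$ and the other secrets. Let $\mathbb P_a$ be the law of the run when $a_i^*=a$, and let $\mathbb P_0$ be the law when $i$ has no special action.

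Order the transitions by tick and worker, and stop the run just before $n_i$ would exceed $\bar n$. The variables $R_a=\widehat\pi(a|i)\mathbf 1\{n_i\le\bar n\}$ are functions of the stopped run and sum to at most one. One transition from $(i,a)$ contributes at most
$$\frac{\alpha^2}{(\gamma+\alpha)(1-\gamma-\alpha)}\le4H\alpha^2$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. For the stopped run, these divergences therefore sum over $a$ to at most $4\bar nH\alpha^2$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aR_a\le\frac12+\sqrt{2\bar nH\alpha^2/A}.$$
Averaging over $i$ and the other secrets, $\mathbb ER\le\frac9{16}+\sqrt{2\bar nH\alpha^2/A}$. The square root must exceed $0.1$. This gives $N\tau=\Omega(SAH/\epsilon^2)$. ∎

## C Supporting Lemmas

### C.1 Supporting Lemmas for Theorem 1

Lemmas 3–5 are deterministic properties of the planner.

**Lemma 3 (Budget).** At all times, $\mathrm{out}_o\le B-1$, and $\mathrm{in}_u\le B$ for every nonroot depot.

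*Proof.* Let $\mathcal U_j$ be the set of depots in layers $h$ with $|h|=j$, and let $v_u$ be the grade of $u$. A transfer from $\mathcal U_j$ adds a total of at most one to the inflows in $\mathcal U_{j+1}$. Also $\mathrm{out}_u\le\mathrm{cap}_u\le\mathrm{in}_u$ at nonroot depots. By induction from $\mathrm{out}_o\le B$, the total inflow of each $\mathcal U_j$ is at most $B$.

An inflow increases only while its depot is hungry, and by at most one at a time. Since $\mathrm{out}_u$ never decreases,
$$\mathrm{in}_u\le q(\mathrm{out}_u+1)+1\le q\,\mathrm{out}_u+3.$$

Put $X_j=\sum_{u\in\mathcal U_j}v_u\,\mathrm{out}_u$. Let $Z_j$ be the total value, at creation, of the probes listed in $\mathcal U_j$. By (7) and the harmonic sum bound, $\sum_jZ_j\le Z$.

The value of a transfer at creation equals the increase it causes in $\sum_{u'\in\mathcal U_{j+1}}v_{u'}\mathrm{in}_{u'}$. Every route of $u$ had value at least $v_u$ at creation. Therefore
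$$X_j\le Z_j+\sum_{u\in\mathcal U_{j+1}}v_u\mathrm{in}_u\le Z_j+qX_{j+1}+3\sum_{u\in\mathcal U_{j+1}}v_u.$$
We have $X_{m+1}=0$, $q^m\le e$ and $\sum_{v\in\mathcal G}v\le m+1$. Iterating gives
$$v_0\,\mathrm{out}_o=X_0\le e\big(Z+3SL(m+1)\big)\le4Z,$$
where the last step uses $Z\ge16SL(m+1)$. Hence $\mathrm{out}_o\le4Z/v_0\le B-1$. ∎

**Lemma 4 (Paths are usually calm).** Every path is calm in at least $T/2$ of the ticks $1,\dots,T$.

*Proof.* Fix a depot in layer $h\ge1$ and a residue class of ticks modulo $\ell(h)$. Along this class, $\max\{1,\mathrm{in}_u(t)\}$ is nondecreasing and stays in $[1,B]$. Each surge multiplies it by more than $q$. So the depot surges in at most $\ell(h)\log_qB$ ticks in total.

By (7) and the same argument modulo $\Delta$, a pair fails to be calm in at most $\Delta\log_2B$ ticks.

A path involves $|\mathcal G|$ depots in each nonroot layer and at most $L$ pairs. Since $\sum_{h=1}^{L-1}\ell(h)=mL/2$, it fails to be calm in at most
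$$\frac{mL}2|\mathcal G|\log_qB+L\Delta\log_2B\le\frac T2$$
ticks. ∎

**Lemma 5 (Price inequality).** For every $t$, $g_t(0,s_0)<v_0$. If $h\ge1$ and $(h,s)$ is calm at $t$, then $g_t(h,s)\le qf_t(h,s)+v_0$.

*Proof.* By Lemma 3, the root always has room for another route. The planner has stopped, so no route from the root has value $v_0$ or more.

For the second claim, we may assume $g_t(h,s)\ge v_0$. Let $v$ be the largest grade with $v\le g_t(h,s)$. Then $g_t(h,s)<qv$. The depot $u=(h,s,v)$ has a possible route of value at least $v$, yet the planner has stopped. Hence $\mathrm{out}_u(t)+1>\mathrm{in}_u(t-\ell(h))$. Since $u$ does not surge,
$$\mathrm{in}_u(t)\le q\max\{1,\mathrm{in}_u(t-\ell(h))\}\le q(\mathrm{out}_u(t)+1).$$
So $u$ is hungry, and $f_t(h,s)\ge v$. ∎

**Lemma 6 (Delivery).** With probability at least $1-\delta/4$, the following implication holds. If $\underline P_t\le P$ for all $t\le T$, then every probe listed in a tick $t\le T$ is executed by at least one worker in that tick.

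*Proof.* Put $\rho=1-1/(2m)$, so that $\rho^m\ge1/2$. Let $W_u(t)$ be the number of workers at depot $u$ in tick $t$. We show that, for $u\in\mathcal U_j$,
$$W_u(t)\ge M\rho^j\,\mathrm{cap}_u(t)\quad\text{whenever }\mathrm{cap}_u(t)\ge1.\tag{11}$$
This is an equality at the root. Every depot that has a route has capacity at least one.

Fix $u'\in\mathcal U_{j+1}$ in layer $h'$, and condition on the run through the planning of tick $t$. Suppose that (11) holds in layer $p(h')$ at tick $t$ and that $\underline P_{t''}\le P$ for all $t''\le t$. Both conditions are determined by this history.

The workers at depots of layer $p(h')$ choose routes independently and then follow fixed policies. Thus $W_{u'}(t+\ell(h'))$ is a sum of independent indicators. Each route receives at least $M\rho^j$ workers in expectation. Its true probability of delivering a worker to $u'$ is at least the amount that it added to $\mathrm{in}_{u'}$. The conditional mean is therefore at least
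$$\mu_0=M\rho^j\,\mathrm{in}_{u'}(t)=M\rho^j\,\mathrm{cap}_{u'}(t+\ell(h')).$$
If this capacity is at least one, then $\mu_0\ge M/2$. By Lemma 1(b), inequality (11) fails for $u'$ at tick $t+\ell(h')$ with probability at most $e^{-M/(16m^2)}\le e^{-\iota}$.

Given (11), a listed probe is chosen by nobody with probability at most $e^{-M/2}\le e^{-\iota}$. A union bound over ticks, depots and probes, followed by induction on $j$, proves the lemma for Algorithm 2.

In batch mode, the episodes of a round are independent given the lists. We may therefore reveal them together, layer by layer, whatever their actual order. The conditional mean at $u'$ is at least $M\rho^j\mathrm{in}_{u'}(t)\ge M\rho^j\mathrm{cap}_{u'}(t)$, and the same argument applies. ∎

### C.2 Supporting Lemma for Theorem 2

**Lemma 7.** Condition on an exploration stage with $\underline P_T\le P$. With probability at least $1-\delta/2$, every heavy pair satisfies
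$$\xi(x)\le\sqrt{\frac{2\sigma^2(x)\iota}{k_x}}+\frac{5\iota}{k_x}.$$

*Proof.* The number of visits to a heavy pair $x$ is a sum of $K$ independent variables in $[0,L]$. Its mean is at least $K\bar\omega(x)\ge8L\iota$. By Lemma 1(b), it is at least $k_x$, except with probability $e^{-\iota}$.

We may thus analyze the kernel built from the first $k_x$ entries of the independent sequences of Section A.2. Its rows are independent, and it equals $\widehat P$ when all counts suffice.

Fix a heavy pair $x$. For $z\in[0,1]$, let $V^z$ be the fixed point of the empirical Bellman optimality operator in which the term $\widehat P_xV$ is replaced by the constant $z$. Then $V^z\in[0,1]^{\mathcal S}$, and $V^z$ is independent of the samples of $x$. Moreover,
$$\|V^z-V^{z'}\|_\infty\le\gamma\max\{|z-z'|,\|V^z-V^{z'}\|_\infty\},$$
so $\|V^z-V^{z'}\|_\infty\le|z-z'|$. By uniqueness of the fixed point, $\widehat V=V^z$ at $z=\widehat P_x\widehat V$.

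Apply Lemma 1(c) to $V^z$ for each $z\in\{0,1/k_x,\dots,1\}$. One of these functions is within $1/k_x$ of $\widehat V$ in the sup norm. Its standard deviation under $P_x$ is then at most $\sigma(x)+1/k_x$. Hence
$$\xi(x)\le\sqrt{\frac{2\iota}{k_x}}\Big(\sigma(x)+\frac1{k_x}\Big)+\frac{\iota+2}{k_x},$$
which implies the stated bound. A union bound over the pairs and grid points completes the proof. ∎
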